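# Morozov's discrepancy principle for deautoconvolution and phase retrieval with a loose support

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Tikhonov regularization of the autoconvolution and autocorrelation equations on $H_0^s(\Omega)$, where $s\ge0$, $\Omega\subset\mathbb R^d$ is bounded, and full data are given in $L^2$. Suppose that the a priori guess is zero and that a solution is supported at a positive distance from $\partial\Omega$. We show that the residual of every global minimizer then agrees, up to constant factors and the noise level, with the residual of soft thresholding. Hence a parameter with $\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta$ exists whenever $\|y^\delta\|>c_1\delta$. The constant $c_1$ depends only on $d$, $s$, the size of the support and its distance from $\partial\Omega$. Neither hypothesis can be omitted. For autoconvolution on an interval and any $c_1$, the principle fails at arbitrarily small noise levels for Baire-generic solutions, and for suitable a priori guesses of arbitrarily small norm.

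## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between Hilbert spaces. Suppose that a solution $x_*$ of $F(x)=y$ is to be recovered from data with $\|y^\delta-y\|\le\delta$. Tikhonov regularization uses a global minimizer $x_\alpha^\delta$ of

$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|_X^2 .$$

Morozov's discrepancy principle asks for a parameter $\alpha>0$ with

$$\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta . \tag{1}$$

One assumes that the a priori guess does not already fit the data, that is,

$$\|y^\delta-F(\bar x)\|>c_1\delta . \tag{2}$$

As $\alpha$ varies, the residual may jump over the whole interval in (1). Kravaris and Seinfeld [8] related the solvability of the discrepancy equation to the convexity of a value function. Scherzer [12] proved solvability under a range invariance condition on $F'$.

Ramlau [10] observed that the autoconvolution operator violates Scherzer's condition. Theorem 2.6 of his report asserts that strong continuity of $F$ suffices for (1), for any $c_1>1$, and autoconvolution on $H_0^s[a,b]$ is his first application. The proof, however, identifies a weak limit of minimizers with a previously selected minimizer, and the two may have different residuals. The journal version [11] obtains existence from a source condition and a lower bound on $c_1$.

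Anzengruber and Ramlau [2] assume that no jump over the interval occurs, and the sequential discrepancy principle [1] gives up the lower bound in (1). More recently, Ding, Li, Han and Wang [4] proved that $c_1\ge3+2\gamma$ suffices if the minimizers satisfy a tangential cone condition with constant $\gamma$.

These results leave Ramlau's example open. The principle is used in computations for variants of the autoconvolution problem [2, 6], but the usual nonlinearity conditions are known to be unsuitable for such problems [3]. Our question is when the principle can be satisfied for this operator. We shall see that the answer depends on the position of the support of $x_*$.

Let $\Omega\subset\mathbb R^d$ be bounded and open, $s\ge0$, and $w(\xi)=(1+|\xi|^2)^s$. We take the real spaces $X=H_0^s(\Omega)$ and $Y=L^2(\mathbb R^d)$, and one of the operators

$$F(x)(t)=\int x(t-t')x(t')\,dt'\qquad\text{or}\qquad F(x)(t)=\int x(t+t')x(t')\,dt' . \tag{3}$$

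The first is the autoconvolution. The second is the autocorrelation, whose inversion is the Fourier phase retrieval problem. We assume that, for some $L,\eta>0$,

$$\operatorname{supp}x_*\ \text{lies in a translate of }[0,L]^d,\qquad \operatorname{supp}x_*+[-\eta,\eta]^d\subset\Omega . \tag{4}$$

This can always be arranged by enlarging the reconstruction domain. For $\bar x=0$ we prove that

$$\|y^\delta-F(x_\alpha^\delta)\|+\delta\ \asymp\ \big\|\min(|\hat y|,\alpha w)\big\|+\delta \tag{5}$$

for all $\alpha$, all $\delta$ and all minimizers, with constants depending only on $d,s,L,\eta$. The existence of a parameter with (1) follows for sufficiently large $c_1$. In this setting the source condition of [11] fails for every $x_*\ne0$, and the cone condition of [4] fails whenever $J_\alpha$ has a nonzero minimizer.

The main tool is a filter of prescribed small support, obtained from the Christoffel function of a band-limited weight. The idea comes from shift-invariance bounds for leverage scores of exponential sums, see Erdélyi, Musco and Musco [5]. Ostrovskii [9] has used Christoffel functions to construct filters which reproduce finite-dimensional shift-invariant spaces. We need a regularized and weighted version, with the estimates of Propositions 2.1 and 2.3.

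Section 2 contains the proof of (5) and the existence theorem. In Section 3 we show that neither (4) nor $\bar x=0$ can be omitted. In particular, Theorem 2.6 of [10] fails for the autoconvolution operator, however large $c_1$ is chosen.

## 2 Existence of a Morozov parameter

Throughout this section $\bar x=0$ and $y=F(x_*)$, where $x_*\in X$ satisfies (4). The letters $c,C$ denote positive constants which depend only on $d,s,L,\eta$.

### 2.1 Some properties of the operators

We write $\hat x(\xi)=\int x(t)e^{i\xi\cdot t}dt$. Integrals, convolutions and $L^p$ norms in the frequency variable are taken with respect to $(2\pi)^{-d}d\xi$. A norm without a subscript is an $L^2$ norm. The space $X$ is the closure of $C_c^\infty(\Omega)$ with respect to $\|x\|_X^2=\int w|\hat x|^2$. By mollification, it contains every real element of $H^s(\mathbb R^d)$ with compact support in $\Omega$.

The Fourier transform of $F(x)$ is $\hat x^2$ or $|\hat x|^2$, respectively, and $\|F(x)\|\le|\Omega|^{1/2}\|x\|_X^2$. If $x_n\rightharpoonup x$, then $\hat x_n\to\hat x$ pointwise and $F(x_n)$ is bounded. Hence $F(x_n)\rightharpoonup F(x)$, and $J_\alpha$ has a minimizer. For $s>0$ the operator is strongly continuous, because $X$ embeds compactly into $L^2(\Omega)$.

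The tangential cone condition reads

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\gamma\|F(z)-F(x)\|,$$

and here its left side equals $\|F(z-x)\|$. It fails for the pair of minimizers $\pm x_\alpha^\delta$ unless they vanish. It also fails on every ball. Indeed, let $a,b\in C_c^\infty(\Omega)$, $b\ne0$, and $b_n=n^{-s-1}\cos(nt_1)b$. Then $b_n\to0$ in $X$, and $\|F(2b_n)\|$ is of order $n^{-2s-2}$, whereas $\|F(a+b_n)-F(a-b_n)\|$ decays faster than any power of $n$.

We set

$$u=|\hat x_*|^2=|\hat y|,\qquad \rho(\alpha)=\|\min(u,\alpha w)\| .$$

Thus $\rho(\alpha)$ is the residual of soft thresholding of $\hat y$ at the level $\alpha w$. The function $\rho$ is continuous and nondecreasing, with limits $0$ at $0$ and $\|y\|$ at $\infty$. Moreover,

$$q\rho(\alpha)\le\rho(q\alpha)\le\rho(\alpha)\qquad\text{for }0<q\le1 . \tag{6}$$

### 2.2 Some results about band-limited multipliers

A function has *type* $\tau$ if it is the Fourier transform of a distribution supported in $[-\tau,\tau]^d$. The function $u$ is even and integrable, and it has type $L$. Fourier inversion gives

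$$p(\xi)\le(2\tau)^d\int p\qquad\text{if }0\le p\in L^1\text{ has type }\tau . \tag{7}$$

We first construct a substitute of prescribed type for the filter $1/(1+a)$.

**Proposition 2.1** *Let $a\ge0$ be even, integrable and of type $\tau$, and let $\sigma>0$. There is an even function $\psi$ with $0\le\psi\le1$ such that $1-\psi\in L^2$ has type $\sigma$ and*

$$\psi a\le(2+2\tau/\sigma)^d,\qquad \|1-\psi\|\le2\|\psi a\| . \tag{8}$$

Proof:
Let $Q=[0,\sigma]^d$. The form $h\mapsto\int a|\hat h|^2$ on $L^2(Q)$ is given by an integral operator with a bounded, real, symmetric kernel. This operator is compact and nonnegative. It therefore has a real orthonormal eigenbasis $h_k$ with eigenvalues $\lambda_k\ge0$.

By Parseval's identity, $\sum_k|\hat h_k(\xi)|^2=\sigma^d$ for every $\xi$. The functions $e_k=\hat h_k/\sqrt{1+\lambda_k}$ are orthonormal with respect to the weight $1+a$. With $\varphi(\lambda)=\lambda/(1+\lambda)$, define

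$$\psi=\sigma^{-d}\sum_k|e_k|^2,\qquad\text{so that}\qquad 1-\psi=\sigma^{-d}\sum_k\varphi(\lambda_k)|\hat h_k|^2 . \tag{9}$$

Then $\psi$ is even and $0\le\psi\le1$.

Fix $\xi_0$ and $n$, and put $e=\sum_{k\le n}\overline{e_k(\xi_0)}e_k$ and $S=\sum_{k\le n}|e_k(\xi_0)|^2$. The function $(1+a)|e|^2$ has type $\tau+\sigma$ and integral $S$. Its value at $\xi_0$ is $(1+a(\xi_0))S^2$. By (7),

$$(1+a(\xi_0))S\le(2\tau+2\sigma)^d .$$

Letting $n\to\infty$ proves the first inequality in (8).

For the second, note that $(1+a)|e_k|^2$ is a probability density and that the mean of $\varphi(a)$ with respect to it is $\varphi(\lambda_k)$. Jensen's inequality yields

$$\varphi(\lambda_k)^2\le\int\varphi(a)^2(1+a)|e_k|^2=\int\varphi(a)\,a\,|e_k|^2 .$$

We apply Jensen's inequality also to the second sum in (9) and integrate. This gives

$$\|1-\psi\|^2\le\sigma^{-d}\sum_k\varphi(\lambda_k)^2\le\int\varphi(a)\,\psi a<\infty .$$

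Since $\varphi(a)\le\min(a,1)\le\psi a+(1-\psi)$, we obtain

$$\|1-\psi\|^2\le\|\psi a\|^2+\|\psi a\|\,\|1-\psi\|,$$

which implies the second inequality in (8). Finally, the second series in (9) converges in $L^2$ by dominated convergence, and each of its terms has type $\sigma$.

□

To include the weight $w$, we need to know that a high peak of $u/w$ cannot be narrow. We use Kovrijkine's form of the Logvinenko–Sereda theorem [7, Theorem 3] in the following special case. *Let $v\in L^\infty(\mathbb R^d)$ have type $\tau$, and let the measurable set $S$ fill at least half of every translate of $[0,\ell]^d$. Then $\|v\|_\infty\le e^{C_d(1+\ell\tau)}\|v\|_{L^\infty(S)}$, where $C_d$ depends only on $d$.*

**Proposition 2.2** *For $\varepsilon>0$, put $\Lambda=\sup u/(\varepsilon w)$ and $E=\{u>\varepsilon w\}$. Then*

$$\Lambda\le\exp\big(C(1+|E|^{1/d})\big).$$

Proof:
Fix a nonzero Schwartz function $k_0\ge0$ of type $1$, and let $p=w^{-1}*k_0$. Peetre's inequality gives $c/w\le p\le C/w$. The bounded function $v=pu/\varepsilon$ has type $L+1$. It satisfies $\|v\|_\infty\ge c\Lambda$, and $v\le C$ outside $E$. The set $E$ has finite measure because $u\in L^1$. Now apply the quoted theorem with $S=\mathbb R^d\setminus E$ and $\ell=1+(2|E|)^{1/d}$.

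□

**Proposition 2.3** *There is a constant $C_1=C_1(d,s,L,\eta)\ge1$ with the following property. For every $\varepsilon>0$ there are an even function $\psi$ with $0\le\psi\le1$ and a measurable set $\Gamma$ such that $1-\psi\in L^2$ has type $\eta$ and*

$$\varepsilon\|w(1-\psi)\|\le C_1\|\psi u\| , \tag{10}$$

$$\psi u\le C_1\varepsilon w\ \text{ on }\Gamma,\qquad \int_\Gamma(\psi u)^2\ge\tfrac12\|\psi u\|^2 . \tag{11}$$

Proof:
*Step 1: a partition of unity.* Let $n$ be the smallest positive integer with $n\ge s$ and $4^n\ge\Lambda$. Put $\sigma=\eta/2$ and $N=8d\pi n/\sigma$. Define

$$I_0=\{|\xi|\le N\},\qquad I_j=\{2^{j-1}N<|\xi|\le2^jN\}\quad(j\ge1),$$

and $w_j=(1+4^jN^2)^s$ for $j\ge0$. Let $W=w_j$ on $I_j$. Then $w\le W$ and $w_j\le w_{j+1}\le4^sw_j$.

Let $\chi$ be the function $\prod_{l=1}^d\cos^n(\pi t_l/\sigma)$ on $[-\sigma/2,\sigma/2]^d$, extended by zero and normalized in $L^2$. Each factor vanishes to order $n$ at the endpoints. It is also a combination of exponentials which are orthogonal on this interval and have frequencies of modulus at most $\pi n/\sigma$. Hence $\|\partial_l^n\chi\|\le(\pi n/\sigma)^n$.

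The function $k=|\hat\chi|^2$ is an even probability density of type $\sigma$, and Chebyshev's inequality gives

$$\int_{|\xi|\ge D}k\le d\Big(\frac{\sqrt d\,\pi n}{\sigma D}\Big)^{2n}\le\Big(\frac{N}{8D}\Big)^{2n}.$$

The functions $m_j=\mathbf 1_{I_j}*k$ are even and nonnegative, have type $\sigma$, and sum to $1$. If $|i-j|\ge2$, then $\operatorname{dist}(I_i,I_j)\ge2^{i-2}N$. Therefore

$$\sum_{j:\,|j-i|\ge2}m_j\le4^{-n(i+1)}\qquad\text{on }I_i . \tag{12}$$

*Step 2: the multiplier.* Apply Proposition 2.1 to $a_j=m_ju/(\varepsilon w_j)$, which has type $L+\sigma$. We obtain functions $\psi_j$ with

$$\psi_jm_ju\le C\varepsilon w_j,\qquad \varepsilon w_j\|1-\psi_j\|\le2\|\psi_jm_ju\| . \tag{13}$$

Set $\psi=\sum_jm_j\psi_j$. On $I_i$ we use (13) for the terms with $|j-i|\le1$. For the other terms we use (12) and $u\le4^n\varepsilon w$. This gives

$$\psi u\le C\varepsilon W . \tag{14}$$

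By (12) and $n\ge s$, we also have on $I_i$

$$\sum_jm_jW/w_j\le4^s+4^{si}4^{-n(i+1)}\le4^s+1 .$$

Now write $W(1-\psi)=\sum_j(m_jW/w_j)\,w_j(1-\psi_j)$. The Cauchy–Schwarz inequality and (13) yield

$$\varepsilon^2\|W(1-\psi)\|^2\le C\sum_j\varepsilon^2w_j^2\|1-\psi_j\|^2\le C\sum_j\|\psi_jm_ju\|^2\le C\|\psi u\|^2 .$$

The last step holds because the functions $\psi_jm_ju$ are nonnegative and sum to $\psi u$. This proves (10). It also shows that the series $1-\psi=\sum_jm_j(1-\psi_j)$ converges in $L^2$, so $1-\psi$ has type $2\sigma=\eta$.

*Step 3: the low frequencies.* Let $n_0\ge s+1$ be a sufficiently large constant. If $n\le n_0$, then $N\le C$ and $W\le Cw$ everywhere. In that case (11) follows from (14) with $\Gamma=\mathbb R^d$.

If $n>n_0$, then $\Lambda>4^{n-1}$, and Proposition 2.2 gives $|E|\ge cN^d$. At least half of $E$ then lies outside a ball $\{|\xi|\le c'N\}$, and there $w\ge cw_0$. Since

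$$\min(u,\varepsilon w)\le\psi u+\varepsilon w(1-\psi), \tag{15}$$

we conclude from the estimate of Step 2 that

$$c\,\varepsilon^2w_0^2N^d\le\rho(\varepsilon)^2\le C\|\psi u\|^2 .$$

For $0<\theta\le1/2$, it follows from (14) that

$$\int_{|\xi|\le\theta N}(\psi u)^2\le C\varepsilon^2w_0^2(\theta N)^d\le C\theta^d\|\psi u\|^2 .$$

Fix $\theta$ with $C\theta^d\le1/2$, and let $\Gamma=\{|\xi|>\theta N\}$. On $\Gamma$ we have $W\le\theta^{-2s}w$, and (11) follows.

□

For $s=0$, Proposition 2.1 alone gives this result, with $\Gamma=\mathbb R^d$ and $C_1=(2+2L/\eta)^d$.

### 2.3 The size of the residual

For the multiplier of Proposition 2.3 we write $B=\|\psi u\|$. By (10), (11), (15) and $\psi\le1$,

$$\frac{\rho(\varepsilon)}{2C_1}\le B\le2C_1\rho(\varepsilon). \tag{16}$$

Define $z$ by $\hat z=(1-\psi)\hat x_*$. It is the convolution of $x_*$ with a real function supported in $[-\eta,\eta]^d$, so (4) gives $z\in X$. This is the only use of the distance from $\partial\Omega$. For both operators in (3), the Fourier transform of $F(z)$ is $(1-\psi)^2\hat y$. Therefore

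$$\|F(z)-y\|\le2B,\qquad \|z\|_X^2\le\int w(1-\psi)u . \tag{17}$$

**Theorem 2.4** *Let $F$ be one of the operators (3), let $\bar x=0$, and let $y=F(x_*)$ with $x_*\in X$ satisfying (4). There is a constant $C_0=C_0(d,s,L,\eta)\ge1$ such that*

$$C_0^{-1}\big(\rho(\alpha)+\delta\big)\le\|y^\delta-F(x_\alpha^\delta)\|+\delta\le C_0\big(\rho(\alpha)+\delta\big) \tag{18}$$

*for all $\delta\ge0$, all $y^\delta$ with $\|y^\delta-y\|\le\delta$, all $\alpha>0$ and every global minimizer $x_\alpha^\delta$ of $J_\alpha$.*

Proof:
Write $x=x_\alpha^\delta$, $r=\|y^\delta-F(x)\|$ and $D=r+\delta$. Choose $\psi$ and $z$ as above, with $\varepsilon=\alpha/(18C_1)$. The function $\Delta=\max(u-|\hat x|^2,0)$ satisfies

$$0\le\Delta\le u,\qquad \|\Delta\|\le\|F(x)-y\|\le D,\qquad \|x\|_X^2\ge\int w(u-\Delta).$$

Together with (17), this gives

$$\varepsilon\big(\|x\|_X^2-\|z\|_X^2\big)\ge\int\varepsilon w\,\psi(u-\Delta)-\int\varepsilon w(1-\psi)\Delta .$$

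By (10), the second integral is at most $C_1BD$. The first integrand is nonnegative, so (11) yields

$$\int\varepsilon w\,\psi(u-\Delta)\ge\frac1{C_1}\int_\Gamma\psi u\,(\psi u-\psi\Delta)\ge\frac1{C_1}\Big(\frac{B^2}2-BD\Big).$$

With $M=36C_1^2$, we have shown that

$$\alpha\big(\|x\|_X^2-\|z\|_X^2\big)\ge9B^2-MBD .$$

On the other hand, $J_\alpha(x)\le J_\alpha(z)$ and (17) imply

$$r^2+\alpha\big(\|x\|_X^2-\|z\|_X^2\big)\le(2B+\delta)^2\le8B^2+2\delta^2 .$$

Consequently

$$r^2+B^2\le2\delta^2+MBD . \tag{19}$$

Both bounds follow from (19). First, $B^2\le2D^2+MBD$, and so $B\le(M+1)D$. Second, $D^2\le2r^2+2\delta^2\le6\delta D+2MBD$, and so $D\le6\delta+2MB$. By (6) and (16), we have $\rho(\alpha)\le MB$ and $B\le2C_1\rho(\alpha)$. Thus (18) holds with $C_0=2M^2$.

□

We can now prove the existence of a parameter with (1). One such parameter is obtained from the data alone, through the function $\rho^\delta(\alpha)=\|\min(|\widehat{y^\delta}|,\alpha w)\|$.

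**Theorem 2.5** *Let the assumptions of Theorem 2.4 hold. Let $c_1\ge5C_0^2$, $\delta>0$, $\|y^\delta-y\|\le\delta$ and $\|y^\delta\|>c_1\delta$.*

1. *The equation $\rho^\delta(\alpha)=3C_0\delta$ has a solution $\alpha>0$, and every minimizer of the corresponding $J_\alpha$ satisfies (1).*
2. *Let $0<q<1$, $c_1\ge5C_0^2/q$ and $\alpha_j=q^j\alpha_0$. Let $r_j$ be the residual of any minimizer of $J_{\alpha_j}$, and suppose that $r_0>c_1\delta$. Then there is a first index $j$ with $r_j\le c_1\delta$, and this index satisfies $r_j\ge\delta$.*

Proof:
The function $\rho^\delta$ is continuous and has the limits $0$ and $\|y^\delta\|>3C_0\delta$. Hence the equation is solvable. Since $|\rho^\delta-\rho|\le\delta$, a solution satisfies $2C_0\delta\le\rho(\alpha)\le4C_0\delta$. By (18), the residual lies between $\delta$ and $5C_0^2\delta$.

In the second part, (18) gives $\limsup_j r_j\le C_0\delta<c_1\delta$, so the index exists. By (6) and (18), it satisfies

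$$r_j+\delta\ge qC_0^{-2}(r_{j-1}+\delta)\ge5\delta .$$

□

Thus the geometric search known from linear problems reaches the interval (1) without a bisection step. The next result shows that no nonzero solution with (4) satisfies the classical source condition. It will also be needed in Section 3.

**Proposition 2.6** *If $x_*\ne0$ satisfies (4), then $x_*$ is not in the range of $F'(x_*)^*$.*

Proof:
Suppose that $x_*=F'(x_*)^*\omega$. For $\varepsilon>0$, let $h=x_*-z$, so that $\hat h=\psi\hat x_*$. Then $\|F'(x_*)h\|=2B$, and (11) gives

$$\langle x_*,h\rangle_X=\int w\psi u\ge\frac{B^2}{2C_1\varepsilon}.$$

By (16),

$$8C_1^2\|\omega\|\ge\rho(\varepsilon)/\varepsilon=\|\min(u/\varepsilon,w)\| .$$

Since $\hat x_*$ is entire, $u>0$ almost everywhere. The right side therefore tends to $\|w\|=\infty$ as $\varepsilon\to0$, which is a contradiction.

□

## 3 Counterexamples

In this section $F$ is the autoconvolution operator, $s\ge0$ and $y=F(x_*)$. Given $x_*$, $\bar x$ and $c_1$, we say that the discrepancy principle *fails at the level $\delta$* if the following holds for every $y^\delta$ with $\|y^\delta-y\|\le\delta/2$: condition (2) is satisfied, but no minimizer of any $J_\alpha$, $\alpha>0$, satisfies (1).

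### 3.1 A necessary condition

We measure how much the penalty can decrease within a given misfit:

$$G(z)=\|x_*-\bar x\|_X^2-\|z-\bar x\|_X^2,\qquad g(r)=\sup\{G(z):\|F(z)-y\|\le r\}.$$

**Proposition 3.1** *Let $\delta>0$ and $\|y^\delta-y\|\le\delta/2$. If a minimizer of some $J_\alpha$ satisfies (1), then*

$$g(R)\le3(R/\delta)^2\,g\big((c_1+1)\delta\big)\qquad\text{for all }R\ge\delta . \tag{20}$$

Proof:
Let $x$ be such a minimizer. Then $G(x)\le g((c_1+1)\delta)$, and $J_\alpha(x)\le J_\alpha(x_*)$ gives $\alpha G(x)\ge\frac34\delta^2$. If $\|F(z)-y\|\le R$, then $J_\alpha(x)\le J_\alpha(z)$ gives $\alpha(G(z)-G(x))\le\frac94R^2-\delta^2$. Hence $G(z)\le3(R/\delta)^2G(x)$.

□

### 3.2 Solutions which reach the boundary

Let $d=1$ and $\Omega=(0,b)$. Near the endpoint $0$, rescaling leads to a problem in the Hardy spaces $\mathcal H^p$ of the upper half plane.

We use some standard facts about these spaces. The space $\mathcal H^2$ consists of the Fourier transforms of complex functions in $L^2(0,\infty)$. Its reproducing kernel at $\zeta$ is $i/(\xi-\bar\zeta)$, and $|\Phi(\zeta)|\le(2\operatorname{Im}\zeta)^{-1/2}\|\Phi\|$. Moreover, $\mathcal H^2\cap L^4=\mathcal H^4\cap L^2$, and squares of functions in $\mathcal H^4$ belong to $\mathcal H^2$.

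**Proposition 3.2** *For every $\gamma>0$ there are Fourier transforms $f,\tilde f$ of complex functions in $C_c^\infty(0,\infty)$ such that*

$$\|f^2-\tilde f^2\|<1,\qquad \|f\|^2-\|\tilde f\|^2>\tfrac14 , \tag{21}$$

$$\|f\|^2-\|\Phi\|^2\le\gamma\qquad\text{for all }\Phi\in\mathcal H^2\cap\mathcal H^4\text{ with }\|\Phi^2-f^2\|\le\tfrac1{60}. \tag{22}$$

Proof:
The rational functions

$$f_0(\zeta)=\frac{\zeta-i}{\zeta^2-1},\qquad \tilde f_0(\zeta)=\frac{2\zeta}{(\zeta^2-1)(\zeta+i)}$$

satisfy $f_0^2-\tilde f_0^2=(\zeta+i)^{-2}$. For real $\xi\ne\pm1$ they satisfy $|f_0|^2-|\tilde f_0|^2=(1+\xi^2)^{-1}$.

For $0<\varepsilon\le1/4$, put $f_\varepsilon=f_0(\cdot+i\varepsilon)$ and $\tilde f_\varepsilon=\tilde f_0(\cdot+i\varepsilon)$. On the real line,

$$\big||f_\varepsilon|^2-|\tilde f_\varepsilon|^2\big|\le|f_\varepsilon^2-\tilde f_\varepsilon^2|\le(1+\xi^2)^{-1}.$$

Hence $\|f_\varepsilon^2-\tilde f_\varepsilon^2\|\le1/2$. By dominated convergence, $\|f_\varepsilon\|^2-\|\tilde f_\varepsilon\|^2\to1/2$ as $\varepsilon\to0$.

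Now let $\Phi\in\mathcal H^2\cap\mathcal H^4$ with $\|\Phi^2-f_\varepsilon^2\|\le1/30$. Consider the polygonal path through $-1+i\varepsilon$, $-1+i/4$, $1+i/4$ and $1+i\varepsilon$. On this path $|\zeta+i\varepsilon-i|\ge1/2$ and $|(\zeta+i\varepsilon)^2-1|\le9\operatorname{Im}\zeta$. Thus $|f_\varepsilon(\zeta)|\ge(18\operatorname{Im}\zeta)^{-1}$, and

$$\Big|\frac{\Phi(\zeta)^2}{f_\varepsilon(\zeta)^2}-1\Big|\le\frac{324\,(\operatorname{Im}\zeta)^{3/2}}{30\sqrt2}<1 .$$

The real part of $\Phi/f_\varepsilon$ therefore has no zero on the path. Replacing $\Phi$ by $-\Phi$ if necessary, we may assume that it is positive. Then $|\Phi+f_\varepsilon|\ge|f_\varepsilon|$ on the path, and at both endpoints

$$|\Phi-f_\varepsilon|\le\frac{|\Phi^2-f_\varepsilon^2|}{|f_\varepsilon|}\le\frac{18\varepsilon}{30\sqrt{2\varepsilon}}\le\sqrt{\varepsilon/2}.$$

By partial fractions, $f_\varepsilon$ is a combination of the reproducing kernels at these two endpoints, with coefficients of modulus $1/\sqrt2$. It follows that

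$$\|f_\varepsilon\|^2-\|\Phi\|^2\le2|\langle\Phi-f_\varepsilon,f_\varepsilon\rangle|\le2\sqrt\varepsilon .$$

Fix $\varepsilon$ so small that $2\sqrt\varepsilon<\gamma$ and $\|f_\varepsilon\|^2-\|\tilde f_\varepsilon\|^2>1/4$. Both $f_\varepsilon$ and $\tilde f_\varepsilon$ are Fourier transforms of finite sums of decaying exponentials on $(0,\infty)$. Approximate these sums by test functions in $L^2\cap L^{4/3}(0,\infty)$. By the Hausdorff–Young inequality, the transforms converge in $L^2\cap L^4$, and so their squares converge in $L^2$. Sufficiently close approximations satisfy (21) and (22).

□

**Theorem 3.3** *Let $F$ be the autoconvolution operator on $X=H_0^s(0,b)$, $s\ge0$, and let $\bar x=0$. There is a dense $G_\delta$ set of solutions $x_*\in X$ for which, for every $c_1>1$, the discrepancy principle fails at a sequence of levels tending to zero. Moreover, for every $c_1>1$ it fails at some level for some $x_*\in C_c^\infty(0,b)$.*

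Proof:
Write $g_x$ for the function $g$ which belongs to $x_*=x$. For an integer $k\ge2$, let $U_k$ be the set of all $x\in X$ for which there are $0<\delta<1/k$ and $R\ge\delta$ with

$$g_x(R)>3(R/\delta)^2g_x\big((k+1)\delta\big). \tag{23}$$

We show that $U_k$ is open and dense.

*Step 1: openness.* Let $x_n\to x$. Weak compactness and the weak continuity of $F$ give $\limsup g_{x_n}(r)\le g_x(r)$ for every $r$. Continuity of $F$ gives $\liminf g_{x_n}(R')\ge g_x(R)$ for $R'>R$. Hence (23) persists near $x$, with a slightly larger $R$.

*Step 2: a perturbation.* Fix $x^\circ\in C_c^\infty(0,b)$. Take $f,\tilde f$ from Proposition 3.2, with $\gamma$ to be chosen in terms of $k$. Put $t_n=n^{-2s-1}$, and define $x_n$ by

$$\hat x_n(\xi)=\hat x^\circ(\xi)+t_nf\Big(\frac{\xi-n^2}n\Big)+t_n\overline{f\Big(\frac{-\xi-n^2}n\Big)} .$$

Define $\tilde x_n$ in the same way from $\tilde f$. These functions are real. The perturbations are supported in intervals $(0,O(1/n))$, so $x_n,\tilde x_n\in C_c^\infty(0,b)$ for large $n$. Let

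$$P_n=2nt_n^2w(n^2),\qquad R_n=\sqrt{2n}\,t_n^2 .$$

Since $\hat x^\circ$, $f$ and $\tilde f$ are Schwartz functions, products of terms with different centres decay faster than any power of $n$. A change of variables therefore gives $\|x_n-x^\circ\|_X^2=O(P_n)=O(1/n)$ and

$$\|x_n\|_X^2-\|\tilde x_n\|_X^2=P_n\big(\|f\|^2-\|\tilde f\|^2+o(1)\big),$$

$$\|F(x_n)-F(\tilde x_n)\|=R_n\big(\|f^2-\tilde f^2\|+o(1)\big).$$

By (21),

$$g_{x_n}(R_n)\ge P_n/4\qquad\text{for large }n. \tag{24}$$

*Step 3: an upper bound.* We claim that

$$\limsup_{n\to\infty}P_n^{-1}g_{x_n}(R_n/60)\le\gamma . \tag{25}$$

Let $v_n\in X$ satisfy $\|F(v_n)-F(x_n)\|\le R_n/60$. Since $P_n/R_n\ge n^{4s+1/2}$, the Cauchy–Schwarz inequality gives

$$\int_{|\xi|\le\sqrt n}w\,\big||\hat x_n|^2-|\hat v_n|^2\big|=O(n^{s+1/4}R_n)=o(P_n).$$

We also have $\int_{|\xi|>\sqrt n}w|\hat x_n|^2=P_n(\|f\|^2+o(1))$. It thus suffices to show that

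$$\beta:=\liminf_{n\to\infty}P_n^{-1}\int_{|\xi|>\sqrt n}w|\hat v_n|^2\ \ge\ \|f\|^2-\gamma .$$

We may assume that $\beta<\infty$ and pass to a subsequence along which the lower limit is attained.

To suppress the low frequencies without losing analyticity, fix an integer $m\ge2s+1$ and let $Q_n(\xi)=(\xi/(\xi+in))^m$. This function is bounded and analytic in the upper half plane, and $|Q_n(\xi)|\le\min(1,t_n|\xi|^m)$ on $\mathbb R$. Hence

$$\|Q_n\hat v_n\|_4^2\le\|Q_n\hat x_n\|_4^2+R_n=O(t_n^2\sqrt n).$$

The functions $\Phi_n(\xi)=t_n^{-1}(Q_n\hat v_n)(n^2+n\xi)$ are therefore bounded in $\mathcal H^4$. A subsequence converges weakly to some $\Phi\in\mathcal H^4$, and hence pointwise in the upper half plane. The squares are bounded in $\mathcal H^2$, so $\Phi_n^2\rightharpoonup\Phi^2$ in $\mathcal H^2$.

Uniformly for $\xi$ in any bounded interval, we have

$$Q_n(n^2+n\xi)\to1,\qquad \frac{w(n^2+n\xi)}{w(n^2)}\to1,\qquad t_n^{-1}\hat x_n(n^2+n\xi)\to f(\xi).$$

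Since $v_n$ and $x_n$ are real, the frequencies near $n^2$ and near $-n^2$ contribute equally to the misfit, and also to the penalty. Weak lower semicontinuity on bounded intervals, followed by exhaustion of $\mathbb R$, now yields

$$\|\Phi^2-f^2\|\le\tfrac1{60},\qquad \|\Phi\|^2\le\beta .$$

In particular $\Phi\in\mathcal H^2$, and (22) gives $\beta\ge\|f\|^2-\gamma$. This proves (25).

*Step 4: conclusion.* Choose $\gamma$ with $3\cdot60^2(k+1)^2\gamma<1/4$. For large $n$, (24) and (25) show that $x_n$ satisfies (23) with $R=R_n$ and $\delta=\delta_n=R_n/(60(k+1))$. Since $x_n\to x^\circ$ and $\delta_n\to0$, the set $U_k$ is dense.

By Baire's theorem, $\bigcap_kU_k$ is a dense $G_\delta$ set. Its elements are nonzero, because $g_0\equiv0$. For each of them and each fixed $c_1$, condition (2) therefore holds at all small levels. Proposition 3.1, applied for all large $k\ge c_1$, proves the first assertion. The functions $x_n$, constructed for some $x^\circ\ne0$ and $k\ge c_1$, prove the second.

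□

The second assertion shows that the constant $c_1$ in Theorem 2.5 cannot be chosen independently of $\eta$.

### 3.3 Small a priori guesses

We return to arbitrary $d$ and $\Omega$. Fourier transforms of elements of $X$ are entire. Hence, for $x_*\ne0$, the operator $T=F'(x_*)$, given by $Th=2x_**h$, is injective, and $\pm x_*$ are the only solutions of $F(x)=y$. A small a priori guess can force a large jump between neighbourhoods of these two solutions.

**Theorem 3.4** *Let $F$ be the autoconvolution operator, let $x_*\ne0$ satisfy (4), and let $c_1>1$ and $\gamma>0$. There are $\bar x\in X$ with $\|\bar x\|_X<\gamma$ and a level $0<\delta<\gamma$ such that $x_*$ is the unique solution nearest to $\bar x$ and the discrepancy principle fails at the level $\delta$.*

Proof:
Put $\kappa=\|x_*\|_X^2$. The range of $T^*$ is dense, so there is $v=T^*\omega$ with $\|v-x_*\|_X<\gamma$ and $\langle v,x_*\rangle_X=\kappa$. For $0\le t<1$, let $\bar x_t=x_*-(1-t)v$. Then $\langle\bar x_t,x_*\rangle_X=t\kappa$. The function $G$ which belongs to $\bar x_t$ is

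$$G_t(z)=(1-t)\ell(z)-\|z-x_*\|_X^2,\qquad \ell(z)=2\langle v,x_*-z\rangle_X .$$

If $G_t(z)>0$, then $\ell(z)>0$ and $G_0(z)\ge G_t(z)$. It is therefore enough to consider the sets

$$Z(r)=\{z:\ G_0(z)\ge0,\ \|F(z)-y\|\le r\}.$$

They lie in a closed ball about $\bar x_0$ whose boundary contains both $x_*$ and $-x_*$. If $z_n\in Z(r_n)$ and $r_n\to0$, every weakly convergent subsequence has the limit $x_*$ or $-x_*$, and hence converges in norm. For small $r$, the set $Z(r)$ thus splits into two parts $Z^\pm(r)$, according to the sign of $\langle z,x_*\rangle_X$, which shrink to $\pm x_*$ as $r\to0$. Since $\ell(-x_*)=4\kappa$, we may assume that $\kappa\le\ell\le5\kappa$ on $Z^-(r)$.

*Step 1: there is $K$ such that $G_0\le Kr$ on $Z^+(r)$ for small $r$.* Otherwise there are $h_n\to0$ with $G_0(x_*+h_n)>n\|Th_n+F(h_n)\|$. Since $G_0(x_*+h)=-2\langle\omega,Th\rangle-\|h\|_X^2$, this implies

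$$(n-2\|\omega\|)\,\|Th_n+F(h_n)\|<2\langle\omega,F(h_n)\rangle-\|h_n\|_X^2 .$$

For $e_n=h_n/\|h_n\|_X$ we obtain $Te_n\to0$, and $2\langle\omega,F(e_n)\rangle>1$ for large $n$. A weak limit point $e$ then satisfies $Te=0$ and $2\langle\omega,F(e)\rangle\ge1$. This contradicts the injectivity of $T$.

*Step 2: the second branch.* Let

$$\theta(r)=\sup\{G_0(z)/\ell(z):z\in Z^-(r)\}.$$

This function is nondecreasing and tends to $0$ as $r\to0$. By Proposition 2.6, the element $x_*+\bar x_0=2x_*-v$ is not in the range of $T^*$. For every $N>0$ there is therefore an $h$ with $\|Th\|=1/2$ and $\langle x_*+\bar x_0,h\rangle_X\ge N$.

For small $r$, the point $z=-x_*+rh$ satisfies $\|F(z)-y\|\le r$ and

$$G_0(z)=2r\langle x_*+\bar x_0,h\rangle_X-r^2\|h\|_X^2\ge Nr .$$

Hence $\theta(r)/r\to\infty$. It follows that $(\theta(2r)-\theta(r))/r$ is unbounded as $r\to0$, since otherwise summation over the radii $2^{-j}r$ would give $\theta(r)=O(r)$.

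*Step 3: choice of $\bar x$.* Choose an arbitrarily small $r$ with

$$\kappa\big(\theta(2r)-\theta(r)\big)>12(c_1+1)^2Kr .$$

Set $t=\theta(r)>0$, $\bar x=\bar x_t$ and $\delta=r/(c_1+1)$. On $Z^-(r)$ we have $G_t=G_0-t\ell\le0$, so Step 1 gives $g(r)\le Kr$. The definition of $\theta(2r)$ gives $g(2r)\ge\kappa(\theta(2r)-\theta(r))$. Thus (20) is violated for $R=2r$.

For small $r$ we have $\|\bar x\|_X<\gamma$ and $\delta<\gamma$. Condition (2) holds as well, because $\bar x_0\perp x_*$ implies $F(\bar x_0)\ne y$. Finally, $\langle\bar x,x_*\rangle_X>0$, so $x_*$ is strictly nearer to $\bar x$ than $-x_*$.

□

### 3.4 Conclusions

For autoconvolution and autocorrelation with full data and a Sobolev penalty, Morozov's discrepancy principle can be satisfied under (2) at every noise level, provided that the a priori guess is zero, the domain leaves a margin around the support of a solution, and $c_1$ is sufficiently large. No smoothness beyond $x_*\in X$ is needed. The counterexamples for autoconvolution show that the margin and the zero guess are both essential. We have not optimized $c_1$, and the value supplied by the proof is much larger than the values used in computations.
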